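# ON THE BOUNDS THAT CUTS FROM k ROWS YIELD FOR SET PACKING PROBLEMS

Claude

*Autonomous unpublished manuscript*

A $k$-row cut is any linear inequality that holds at all zero–one solutions of $k$ inequalities derived earlier. We show that there is an absolute constant $c>0$ with the following property. For all $n,k\ge2$, there is a graph $G$ on $n$ nodes for which no derivation of length at most $n^k$ by such cuts, starting from the edge constraints, bounds the size of a node packing by less than $c\,(n/(k\log n))^c$ times the optimum. The ratio $\lceil n/k\rceil$ is always attainable. The lower bound persists if one may branch on variables and is given, free of charge, all clique facets and all sequentially lifted facets from odd cycles with at most $2k+1$ nodes. In particular, branch-and-cut with Chvátal–Gomory and split cuts, branching on variables, needs exponential size in the worst case even to come within a factor $n^{\Omega(1)}$ of the optimum.

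## 1. Introduction

A set packing problem is equivalent to the node-packing problem on its intersection graph $G=(N,E)$. With $n=|N|$ and unit weights $e=(1,\dots,1)$, the latter reads

$$(\mathrm P_G)\qquad \max\ ex\quad\text{subject to}\quad x_i+x_j\le1\ \text{ for }(i,j)\in E,\qquad x\in\{0,1\}^n .$$

We write $\alpha(G)$ for the optimum. Padberg [19] obtained facets of the convex hull of solutions from the cliques of $G$ and, by lifting, from its chordless odd cycles. He doubted that facets would lead to an algorithm as efficient as the one for matching. He also traced the weakness of the group-theoretic approach on $(\mathrm P_G)$ to the many tight constraints that it ignores.

These remarks suggest a quantitative question. Suppose a cut may exploit $k$ constraints at once, with no limit on the computation spent on it. How good a bound on $\alpha(G)$ can a sequence of such cuts establish?

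A short derivation always gives $\lceil n/k\rceil\alpha(G)$. We prove that the worst-case ratio remains at least $c\,(n/(k\log n))^c$ after $n^k$ steps, where logarithms are to base 2. Two cases illustrate the result.

- For fixed $0<\gamma<1$, proofs of length $2^{n^{1-\gamma}}$ with $n^{1-\gamma}$ rows per cut leave a worst-case ratio $n^{\Omega(\gamma)}$.
- For every constant $F$, some graphs require length $2^{\Omega(n)}$ to reach the ratio $F$, even with $\Omega(n/\log n)$ rows per cut. The implied constants depend on $F$.

Exponential lower bounds on the length of infeasibility proofs are due to Pudlák [20] for Chvátal–Gomory cuts and to Dash [8] for split cuts. Filmus, Hrubeš and Lauria [10] treated arbitrary inferences from boundedly many rows; see also [15]. Integrality gaps have been studied in terms of the number of rounds of cuts [6, 7, 22]. For node packing there are also lower bounds for resolution [3] and for tree-like proofs [21]. The bounds for linear and semidefinite formulations in [2, 23] concern a formulation that serves many objective functions, whereas a cutting-plane proof may be tailored to one. We know of no earlier superpolynomial lower bound on the length of unrestricted Chvátal–Gomory proofs of, say, $ex\le2\alpha(G)$.

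The proof draws on several known ideas. Viewing inequalities as "triangles" and deleting exceptional points line by line follows [12, 13, 15, 20]. Bounded independence appears in the monotone lower bounds of [14], and the signed measure of Section 4 is a low-degree truncation in the spirit of [1]. Lemma 4.3 is a quantitative relative of the removal lemma in [11]. Approximation by low-degree squares goes back to [17], and exponential bounds for formulations were recently obtained in [16, 23]. We claim no priority for Lemma 3.3, which may overlap with their tools, and we prove it in full. Our graphs adapt the consistency graphs of [9] and the randomized products of [4].

Section 2 gives the definitions and the main theorem. Section 3 contains the analytic tools. Section 4 uses them to show that triangles cannot quickly cover a certain product set. Section 5 turns this into a constant ratio for node packing and then raises that ratio to a power.

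## 2. Cuts from k rows and bounds

**Definition 2.1.** A *$k$-row proof* for $G$ is a sequence of linear inequalities in $x\in\mathbb R^n$, with arbitrary real coefficients. Each member is either an edge constraint of $(\mathrm P_G)$, or holds at all zero–one vectors that satisfy a specified set of at most $k$ earlier members, its *premises*. The sequence *proves* its last member, and its *length* is the number of its members.

**Remark 2.2.** For $2\le k\le n$, every graph has a $k$-row proof of $ex\le\lceil n/k\rceil\alpha(G)$ of length $O(nk)$. Partition $N$ into $\lceil n/k\rceil$ blocks of at most $k$ nodes. For each node, add up the edge constraints at that node within its block. The at most $k$ sums belonging to a block imply, for zero–one vectors, that the block contributes at most $\alpha(G)$. Now add over the blocks.

**Theorem 2.3.** *There is an absolute constant $c>0$ such that, for all integers $n,k\ge2$, some graph $G$ on $n$ nodes has the following property. If $ex\le b$ has a $k$-row proof for $G$ of length at most $n^k$, then*

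$$b\ \ge\ c\left(\frac{n}{k\log n}\right)^{c}\alpha(G).$$

Before proving this, we extend it to a setting closer to practice. Let $\mathcal F_k$ consist of all valid inequalities for $(\mathrm P_G)$ with nonnegative integer coefficients and integer right-hand side at most $k$. It contains all clique facets, and all the lifted facets of [19, Theorem 3.3] whose cycle has at most $2k+1$ nodes.

**Definition 2.4.** A *$k$-row branch-and-cut proof* of $ex\le b$ is a tree of subproblems obtained by branching on variables. The linear program of a subproblem consists of the edge constraints, the bounds $0\le x\le e$, the family $\mathcal F_k$, the fixings, and the cuts added so far to this subproblem or its ancestors. A cut may be added if it holds at all zero–one solutions of $k$ inequalities, each implied by the current linear program. At every leaf, the linear program is infeasible or implies $ex\le b$. The *size* is the number of subproblems and cuts.

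With $k=2$ this includes Chvátal–Gomory cuts, lifted knapsack cuts and split cuts. For a split cut, linear programming duality supplies one row for each side of the disjunction. For general $k$ it includes the $k$-aggregation cuts of [6].

**Corollary 2.5.** *Theorem 2.3 holds, with a smaller $c$, for $k$-row branch-and-cut proofs of size at most $n^k$.*

**Proof.** Replace each inequality $\pi x\le\pi_0$ of a subproblem by $\pi x\le\pi_0+K\Delta(x)$. Here $K$ is large and $\Delta$ is the affine function that counts violated fixings. On zero–one vectors, the new inequality says that the fixings imply the old one.

Any consequence of a linear program, including its infeasibility, follows from a nonnegative combination of at most $n+1$ constraints. Forming this combination takes $O(n)$ two-row steps. Each cut then takes one $k$-row step, and merging the conclusions of two sibling subproblems takes one two-row step.

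It remains to derive the members of $\mathcal F_k$ that are used. The support of such a member contains no packing of more than $k$ nodes. Branch on the variables of the support, stopping when two adjacent nodes are fixed at one. This tree has $O((n+1)^{k+1})$ subproblems. At each leaf, the inequality follows from the fixings and at most one edge constraint.

Altogether we obtain a $k$-row proof of length at most $n^{Ck}$, for an absolute integer $C$. Apply Theorem 2.3 with $Ck$ in place of $k$. ∎

## 3. Conditional expectations and nonnegative polynomials

Throughout, $q$ is a sufficiently large absolute integer and $D$ is an even integer, sufficiently large in terms of $q$. Put

$$p=1/q,\quad p_1=p^{1/3},\quad p_2=p^{1/9},\quad m=q^{11}D,\quad \eta=2^{-D},\quad \delta=\eta^{100}.$$

Let $U_1,\dots,U_m$ be independent and uniform on $[0,1]$. For $0<s<1$, define $u^s\in\{0,1\}^m$ by setting $u^s_i=1$ exactly when $U_i\le s$. These vectors form a Markov chain in $s$. A function of $u^s$ is said to be *on level $s$*. Such functions have the orthonormal basis

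$$\chi^s_S=\prod_{i\in S}\chi_i^s,\qquad \chi^s_i=\frac{u_i^s-s}{\sqrt{s(1-s)}},\qquad S\subseteq\{1,\dots,m\}.$$

The *degree* of a function is the largest $|S|$ occurring in its expansion. For $s\le t$,

$$\mathbb E[\chi_S^t\mid u^s]=\rho(s,t)^{|S|}\chi_S^s,\quad \mathbb E[\chi_S^s\mid u^t]=\rho(s,t)^{|S|}\chi_S^t,\quad \rho(s,t)=\sqrt{\frac{s(1-t)}{t(1-s)}} .\tag{3.1}$$

Note that $\rho(r,s)\rho(s,t)=\rho(r,t)$ for $r\le s\le t$.

We use the hypercontractive inequality in the following form [18, Chapters 9 and 10]. If $2\le\nu\le10$ and the $\xi_i$ are independent with mean zero and $\|\xi_i\|_\nu\le1/6$, then

$$\Big\|\sum_S a_S\prod_{i\in S}\xi_i\Big\|_\nu\le\Big(\sum_S|a_S|^2\Big)^{1/2}.\tag{3.2}$$

By Minkowski's inequality, the $a_S$ may also be Euclidean vectors.

**Lemma 3.1.** *Let $(r,s,t)$ be $(p,p_1,p_2)$ or $(p_1,\frac12,1-p_1)$. For every $h$ on level $t$ with values in $[0,1]$,*

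$$\mathbb E\big[\,\mathbb E[h\mid u^s]^2\;\big|\;u^r\big]\le\mathbb E[h\mid u^r]^{1.8}.$$

**Proof.** Fix $u^r$. The coordinates equal to one stay so. The others follow the original model with levels $s'=(s-r)/(1-r)$ and $t'=(t-r)/(1-r)$.

The variable $\xi_i=\rho(s',t')\chi_i^{t'}$ equals $a(1-t')/t'$ with probability $t'$ and $-a$ otherwise, where $a=\sqrt{s'/(1-s')}$. For both triples, $\|\xi_i\|_{10}\to0$ as $p\to0$. By (3.2), conditional expectation from level $s'$ to level $t'$ is a contraction from $L_2$ to $L_{10}$. Its adjoint is therefore a contraction from $L_{10/9}$ to $L_2$. Since $h^{10/9}\le h$, the claim follows. ∎

The next lemma is the one-coordinate step in the construction of a sum of squares. Put $\varepsilon=1/999$. We use two standard facts about positive semidefinite matrices [5]. The map $Z\mapsto Z^\varepsilon$ is monotone, and $Z\mapsto\operatorname{tr}Z^{1+\varepsilon}$ is convex with gradient $(1+\varepsilon)Z^\varepsilon$.

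**Lemma 3.2.** *Let $s<t\le\frac12$ and $\lambda=\varepsilon t/(4s)\ge1$. Let $Z$ be a positive semidefinite matrix depending on the single bit $u_i^t$. Put $Z'=\mathbb E[Z\mid u_i^s]$ and write $\sqrt{Z'}=V_0+\chi_i^sV_1$. Then*

$$\operatorname{tr}(V_0^2+\lambda V_1^2)^{1+\varepsilon}\le\mathbb E\operatorname{tr}Z^{1+\varepsilon}.$$

**Proof.** Let $C=\mathbb EZ=\mathbb EZ'=V_0^2+V_1^2$. We have $Z'(1)=Z(1)\preceq C/t$ and $Z'(0)\preceq2C$. Hence

$$V_1^2=s(1-s)\big(\sqrt{Z'(1)}-\sqrt{Z'(0)}\big)^2\preceq2s\,(Z'(1)+Z'(0))\preceq(4s/t)\,C,$$

so $V_0^2+\lambda V_1^2=C+(\lambda-1)V_1^2\preceq2C$. Also, $V_1^2\preceq(V_0-\sqrt C)^2+V_1^2=\mathbb E(\sqrt{Z'}-\sqrt C)^2$. Convexity and monotonicity now give

$$\operatorname{tr}(V_0^2+\lambda V_1^2)^{1+\varepsilon}-\operatorname{tr}C^{1+\varepsilon}\le4\lambda\operatorname{tr}(C^\varepsilon V_1^2)\le4\lambda\,\mathbb E\operatorname{tr}\big(C^\varepsilon(\sqrt{Z'}-\sqrt C)^2\big).\tag{3.3}$$

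Consider the convex function

$$\beta(B)=\operatorname{tr}\big(B^{1+\varepsilon}-C^{1+\varepsilon}-(1+\varepsilon)C^\varepsilon(B-C)\big),$$

which vanishes at $C$. For scalars $a,b\ge0$,

$$b^{1+\varepsilon}-a^{1+\varepsilon}-(1+\varepsilon)a^\varepsilon(b-a)\ge\varepsilon a^\varepsilon(\sqrt b-\sqrt a)^2 .$$

Indeed, by scaling and continuity we may take $a=1$. The left side is then at least $\varepsilon(b\ln b-b+1)\ge\varepsilon(\sqrt b-1)^2$.

Apply this to each pair of eigenvalues $a$ of $C$ and $b$ of $B$. Multiply by the squared inner product of the corresponding eigenvectors and sum. This yields

$$\beta(B)\ge\varepsilon\operatorname{tr}\big(C^\varepsilon(\sqrt B-\sqrt C)^2\big).\tag{3.4}$$

Finally, $Z'(0)=(1-\kappa)C+\kappa Z(0)$ with $\kappa=s(1-t)/(t(1-s))$. By convexity,

$$\mathbb E\beta(Z')\le s\,\beta(Z(1))+(1-s)\kappa\,\beta(Z(0))=\frac st\,\mathbb E\beta(Z).$$

By (3.4) and the choice of $\lambda$, the right side of (3.3) is thus at most $\mathbb E\beta(Z)=\mathbb E\operatorname{tr}Z^{1+\varepsilon}-\operatorname{tr}C^{1+\varepsilon}$. ∎

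**Lemma 3.3.** *Let $s\in\{p,p_2\}$, let $t\ge s^{1/3}$, and let $h$ be a function on level $t$ with values in $[0,1]$. Then $H=\mathbb E[h\mid u^s]$ is within $L_2$-distance $\delta^3$ of a nonnegative function of degree at most $D$ on level $s$.*

**Proof.** By conditioning first on level $s^{1/3}$, we may assume $t=s^{1/3}$. Put $\lambda=\varepsilon t/(4s)$.

For $j=m,\dots,0$, let $\varphi_j$ be the vector with entries $\lambda^{-|S|/2}\chi_S^s$, indexed by $S\subseteq\{j+1,\dots,m\}$. We construct positive semidefinite matrices $Z_j$, depending on $u_1^t,\dots,u_j^t$, such that

$$\mathbb E[h\mid u^t_1,\dots,u^t_j,u^s_{j+1},\dots,u^s_m]=\varphi_j^{\mathrm T}Z_j\varphi_j,\qquad\mathbb E\operatorname{tr}Z_j^{1+\varepsilon}\le1 .$$

Start with the $1\times1$ matrix $Z_m=h$. Given $Z_j$, fix its first $j-1$ arguments and apply Lemma 3.2 to the last. Let $W$ consist of $V_0$ placed above $\sqrt\lambda\,V_1$, and set $Z_{j-1}=WW^{\mathrm T}$. The first property is preserved because $W^{\mathrm T}\varphi_{j-1}=(V_0+\chi_j^sV_1)\varphi_j$. The second is preserved because $WW^{\mathrm T}$ and $W^{\mathrm T}W=V_0^2+\lambda V_1^2$ have the same nonzero eigenvalues.

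Write $Z_0$ as the Gram matrix of vectors $v_S$. Then

$$H=|V|^2,\qquad V=\sum_S\lambda^{-|S|/2}\chi_S^s\,v_S,\qquad\sum_S|v_S|^{2(1+\varepsilon)}\le\operatorname{tr}Z_0^{1+\varepsilon}\le1 .$$

Let $V'$ be the part of $V$ with $|S|>D/2$. Since $\|\chi_i^s\|_4\le s^{-1/4}$, we may apply (3.2) with $\xi_i=s^{1/4}\chi_i^s/6$. For small $p$,

$$\gamma:=36s^{-1/2}/\lambda=144s^{1/6}/\varepsilon\le p^{1/60}.$$

By (3.2) and Hölder's inequality,

$$\|V'\|_4^2\le\sum_{|S|>D/2}\gamma^{|S|}|v_S|^2\le\Big(\sum_{j>D/2}\binom mj\gamma^{1000j}\Big)^{1/1000}\le p^{D/500},$$

where we used $\binom mj\le(6p^{-11})^j$ for $j>D/2$.

The function $|V-V'|^2$ is nonnegative and has degree at most $D$. As $|V|\le1$, its distance from $H$ is at most $2\|V'\|_2+\|V'\|_4^2\le3p^{D/1000}\le\delta^3$. ∎

## 4. Triangles and a signed measure

Let $X$ and $Y$ be multisets of at most $2^m$ vectors in $\{0,1\}^m$, each with the uniform distribution. Assume that any $4D$ coordinates of $\sigma\in X$ are distributed like those of $u^p$, and any $4D$ coordinates of $\tau\in Y$ like those of $u^{1-p}$. The *mass* of a pair of subsets $X'\subseteq X$, $Y'\subseteq Y$ is the sum of their probabilities.

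A *triangle* is a set $\{(\sigma,\tau):a(\sigma)>b(\tau)\}$, where $a$ and $b$ are arbitrary real functions. Its intersection with a rectangle $X'\times Y'$ is again a triangle. So are the sets

$$\Gamma_i=\{(\sigma,\tau):\sigma_i=1,\ \tau_i=0\},\qquad i=1,\dots,m .$$

In our application the $\Gamma_i$ cover $X\times Y$, although the pair $(u^p,u^{1-p})$ never has $u_i^p=1$ and $u_i^{1-p}=0$. We construct a signed measure on $X\times Y$ that imitates this pair.

For $f$ on $X$, $g$ on $Y$ and $|S|\le D$, let $\hat f(S)=\mathbb E_X[f\chi_S^p]$ and $\hat g(S)=\mathbb E_Y[g\chi_S^{1-p}]$. Bessel's inequality holds for these coefficients, by the independence assumption. For $p\le t\le1-p$, define

$$f^{[t]}=\sum_{|S|\le D}\rho(p,t)^{|S|}\hat f(S)\chi_S^t,\qquad g^{[t]}=\sum_{|S|\le D}\rho(t,1-p)^{|S|}\hat g(S)\chi_S^t .$$

Both maps are linear and send $1$ to $1$. For $s\le t$ we have $\mathbb E[g^{[t]}\mid u^s]=g^{[s]}$. Put

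$$\Phi(f,g)=\sum_{|S|\le D}\rho(p,1-p)^{|S|}\hat f(S)\hat g(S)=\mathbb E_X\big[f\,g^{[p]}\big]=\mathbb E\big[f^{[p_1]}g^{[1-p_1]}\big].\tag{4.1}$$

This bilinear form defines a signed measure $\Phi$ on $X\times Y$ whose marginals are the two uniform distributions. Moreover,

$$\Phi(\Gamma_i)=p^2-\frac p{1-p}\cdot p(1-p)=0 .\tag{4.2}$$

Replacing $U_i$ by $1-U_i$ and complementing all vectors exchanges the roles of $X$ and $Y$. We use the mirror images of the statements below freely. We write $F_+=\max(F,0)$ and $F_-=\max(-F,0)$.

**Lemma 4.1.** *Let $f$ and $g$ have values in $[0,1]$.*

(a) *$\|f^{[p_1]}\|_4\le1$ and $\|(f^{[p_1]})_-\|_2\le\delta$.*

(b) *Let $s\in\{p,p_2\}$, and let $w$ be a random vector of which any $2D$ coordinates are distributed like those of $u^s$. Then $\|g^{[s]}(w)_-\|_2\le3\delta$.*

(c) *A rectangle $R=X'\times Y'$ whose sides have mass $\mu$ satisfies $\Phi(R)\ge-3\delta$ and $|\Phi(R)|\le\mu^{5/4}$.*

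**Proof.** (a) The first bound follows from (3.2), since $|\rho(p,p_1)\chi_i^{p_1}|\le2p^{1/6}$.

Let $h$ be the indicator of $\{f^{[p_1]}<0\}$. Let $Q\ge0$ be the approximation to $\mathbb E[h\mid u^p]$ given by Lemma 3.3. By (3.1) and the inequalities of Cauchy–Schwarz and Bessel,

$$\mathbb E[f^{[p_1]}h]\ge\mathbb E_X[fQ]-\delta^3\ge-\delta^3 .$$

Thus the negative part has $L_1$-norm at most $\delta^3$. Now use $\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}$.

(b) Apply the mirror image of (a) to $g$ and $1-g$. It shows that $g^{[1-p_1]}$ is within $2\delta$ of a function with values in $[0,1]$. By Lemma 3.3, $g^{[s]}$ is then within $3\delta$ of some $Q\ge0$ of degree at most $D$. The function $(g^{[s]}-Q)^2$ has degree at most $2D$, so it has the same mean at $w$ as at $u^s$.

(c) Take $f$ and $g$ to be the indicators of $X'$ and $Y'$. The first bound follows from (b) and (4.1). Since $|\rho(p,1-p)\chi_i^p|\le2\sqrt p$, inequality (3.2) gives $\|g^{[p]}\|_4\le\mu^{1/2}$. This norm is the same on $X$, by the independence assumption. Hölder's inequality gives the second bound. ∎

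Call a set *blocked* if it is a union of rectangles whose $X$-sides are pairwise disjoint and whose $Y$-sides are pairwise disjoint. Intersections of blocked sets are blocked. The masses of the blocks sum to at most $2$, so Lemma 4.1(c) gives

$$|\Phi(B)|\le2\zeta^{1/4}\quad\text{if all blocks of }B\text{ have mass at most }\zeta .\tag{4.3}$$

Given a triangle $R$, order the disjoint union of $X$ and $Y$ by the values of $a$ and $b$, putting elements of $X$ first in case of ties. Then $(\sigma,\tau)\in R$ exactly when $\tau$ precedes $\sigma$. Write the positions with $m+1$ binary digits. Classify the pairs by the first digit at which their positions differ, and by which member has a one there. This partitions $X\times Y$ into at most $2m+2$ blocked sets, each contained in $R$ or disjoint from it.

**Lemma 4.2.** *Suppose $(2m+2)^{k+1}\le2^D$. If a triangle $R$ is covered by at most $k$ triangles $R_j$, then $\Phi(R)\le\sum_j\Phi(R_j)+\eta$.*

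**Proof.** A blocked set $B$ has at most $2/\zeta$ blocks of mass greater than $\zeta$. With $\zeta=\delta^{4/5}$, Lemma 4.1(c) and (4.3) give $\Phi(B)\ge-8\delta^{1/5}=-8\eta^{20}$.

The common refinement of the partitions belonging to $R$ and the $R_j$ has at most $2^D$ blocked parts. On each part, $\sum_j1_{R_j}-1_R$ is a constant in $[0,k]$. Its integral with respect to $\Phi$ is therefore at least $-8k\eta^{19}\ge-\eta$, since $k\le D$. ∎

Lemma 4.2 alone would let the measure grow by a factor $k$ at each step of a proof. The next lemma undoes this growth.

**Lemma 4.3.** *Let $R$ be a triangle with $\Phi(R)\le\eta^{0.99}$. One can delete elements of total mass at most $4\eta^{0.04}$ from $X$ and $Y$ so that the remaining part $R^*$ of $R$ satisfies $\Phi(R^*)\le\eta$.*

**Proof.** *Step 1: rounding.* Cut the order associated with $R$ greedily into $M\le5\eta^{-8}$ consecutive intervals, each of which is a single element or has mass at most $\eta^8$. Label each element by the number of its interval.

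By (4.3), the pairs of $R$ with equal labels have measure at most $(2m+2)\cdot2\eta^2\le\eta/4$ in absolute value. This remains true after any deletion of elements. The other pairs of $R$ are exactly those in which $\sigma$ has a larger label than $\tau$.

*Step 2: deletion.* For $\sigma$ with label $i$, let its *degree* be $g^{[p]}(\sigma)$, where $g$ indicates the elements of $Y$ with label less than $i$. By (4.1), the mean degree is at most $\eta^{0.99}+\eta/4$. By Lemma 4.1(b), the mean of its negative part is at most $3M\delta$.

Put $\theta=\eta^{0.95}$ and delete all $\sigma$ of degree greater than $\theta$. By Markov's inequality, their probability is at most $2\eta^{0.04}$. Make the mirror deletion in $Y$ at the same time.

Give the deleted elements of $X$ the label $0$, and those of $Y$ the label $M+1$. Let $f_i$ and $g_j$ indicate the new label classes, and put $g_{<i}=\sum_{j<i}g_j$. It suffices to prove

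$$\sum_{i>j}\Phi(f_i,g_j)=o(\eta).\tag{4.4}$$

Apply Lemma 4.1(b) to the deleted elements of $Y$ whose old label was less than $i$. This gives a function $e_i\ge0$ on $X$ such that

$$g_{<i}^{[p]}(\sigma)\le\theta+e_i(\sigma)\ \text{ whenever }f_i(\sigma)=1,\qquad\|e_i\|_2\le3\delta .\tag{4.5}$$

*Step 3: passage to a probability space.* The functions $f_i^{[p_1]}$ sum to $1$. Let $\Xi=\sum_i(f_i^{[p_1]})_-$ and

$$P_i=\frac{(f_i^{[p_1]})_+}{1+\Xi}.$$

The $P_i$ are nonnegative and sum to $1$, and $|P_i-f_i^{[p_1]}|\le2\Xi$. By Lemma 4.1(a), $\|P_i-f_i^{[p_1]}\|_2=O(M\delta)$. Define $P'_j$ on level $1-p_1$ in the same way from the $g_j$.

Given $U$, draw labels $I$ and $J$ independently, with probabilities $P_i(u^{p_1})$ and $P'_j(u^{1-p_1})$. By (4.1),

$$\sum_{i>j}\Phi(f_i,g_j)=\Pr[I>J]+O(M^3\delta),\qquad M^3\delta=O(\eta^{76}).\tag{4.6}$$

*Step 4: a second moment.* Put $H_i=\Pr[J<i\mid u^{p_1}]$. We claim that

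$$\mathbb E[H_I^2]=O(\theta^{1.8}).\tag{4.7}$$

Fix $i\ge1$, and abbreviate $f=f_i$ and $g=g_{<i}$. We have $\|H_i-g^{[p_1]}\|_2=O(M^2\delta)$. Both $f^{[p_1]}$ and $g^{[p_1]}$ have $L_4$-norm at most $1$, the latter being a conditional expectation of $g^{[1-p_1]}$. Hölder's inequality therefore gives

$$\mathbb E[P_iH_i^2]=\mathbb E\big[f^{[p_1]}(g^{[p_1]})^2\big]+O(M^2\delta).$$

Let $Q=\mathbb E[(g^{[p_1]})^2\mid u^p]$, a function of degree at most $2D$. By (3.1), the expectation on the right equals $\mathbb E_X[fQ']$, where $Q'$ is the part of $Q$ of degree at most $D$. Also $\|Q-Q'\|_2\le\rho(p,p_1)^D\le\delta$, and this norm is the same on $X$. Hence

$$\mathbb E[P_iH_i^2]=\mathbb E_X[fQ]+O(M^2\delta).\tag{4.8}$$

To bound $Q$, let $h=\min(1,(g^{[p_2]})_+)$ and define $e'\ge0$ by

$$e'(\sigma)^2=\mathbb E\big[(g^{[p_2]}-h)^2\mid u^p=\sigma\big].$$

Draw $\sigma$ from $X$, and then draw $w$ from the law of $u^{p_2}$ given $u^p=\sigma$. The second drawing acts independently on the coordinates, so $w$ meets the hypothesis of Lemma 4.1(b). Applying that statement to $g$ and $1-g$ shows $\|e'\|_2\le6\delta$ on $X$.

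If $f(\sigma)=1$, then (4.5) gives $\mathbb E[h\mid u^p=\sigma]\le\theta+e_i(\sigma)+e'(\sigma)$. By Lemma 3.1 and the triangle inequality,

$$\sqrt{Q(\sigma)}\le\big(\theta+e_i(\sigma)+e'(\sigma)\big)^{0.9}+e'(\sigma).$$

Thus $\mathbb E_X[fQ]=O(\theta^{1.8}\,\mathbb E_Xf+\delta)$. Summing (4.8) over $i$, and noting that $H_0=0$, proves (4.7).

*Step 5: conclusion.* Let $z=u^{1/2}$. Given $z$, the labels $I$ and $J$ are independent. Put

$$r_i=\Pr[J<i\mid z],\qquad r'_j=\Pr[I>j\mid z].$$

Lemma 3.1, applied to $\sum_{j<i}P'_j$, gives $\mathbb E[r_i^2\mid u^{p_1}]\le H_i^{1.8}$. Given $u^{p_1}$, the label $I$ is independent of $z$. Hence (4.7) and Jensen's inequality give

$$\mathbb E[r_I^2]\le\mathbb E[H_I^{1.8}]=O(\theta^{1.62}).$$

By symmetry, the same bound holds for $\mathbb E[(r'_J)^2]$.

Fix $z$ and $\kappa>0$. The pairs $i>j$ with $r_i>\kappa$ have conditional probability at most $\mathbb E[r_I^2\mid z]/\kappa$. The analogous bound holds for those with $r'_j>\kappa$. Among the remaining pairs $i>j$, if there are any, let $i^*$ be the largest $i$ and $j^*$ the smallest $j$. All these pairs lie in the event $\{J<i^*,\ I>j^*\}$, whose conditional probability is $r_{i^*}r'_{j^*}\le\kappa^2$. Averaging over $z$, we get

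$$\Pr[I>J]\le\kappa^2+O(\theta^{1.62}/\kappa).$$

With $\kappa=\theta^{0.54}$, this is $O(\theta^{1.08})=O(\eta^{1.026})$. Together with (4.6), this proves (4.4). ∎

**Theorem 4.4.** *Let $X$ and $Y$ be as above, and suppose $(2m+2)^{k+1}\le2^D$. Consider a sequence of at most $2^{0.03D}$ triangles, each covered by at most $k$ sets chosen from its predecessors and the $\Gamma_i$. Then the last triangle is not $X\times Y$.*

**Proof.** We process the triangles $R_\ell$ in order, deleting elements as we go. The measure $\Phi$ is never changed. Let $R_\ell^*$ be what remains of $R_\ell$ just after its turn. We maintain $\Phi(R_\ell^*)\le\eta$.

Just before its turn, the remaining part of $R_\ell$ is covered by at most $k$ sets, each of which is an earlier $R_j^*$ or a $\Gamma_i$. By (4.2) and Lemma 4.2, its measure is at most $(k+1)\eta\le\eta^{0.99}$. Lemma 4.3 supplies the required deletion.

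The total mass deleted is at most $4\eta^{0.01}$. If the last triangle were $X\times Y$, the rectangle $X'\times Y'$ of survivors would have measure at most $\eta$. But inclusion–exclusion and Lemma 4.1(c) give $\Phi(X'\times Y')\ge1-4\eta^{0.01}-3\delta>\eta$. ∎

## 5. Construction of the graphs

Put $L=q^6D$, so that $m=q^5L$. For $y\in\mathbb Z_q^L$ and $T\subseteq\{1,\dots,L\}$, write $y(T)=\sum_{j\in T}y_j$.

**Lemma 5.1.** *There are four-element sets $T_1,\dots,T_m$ and residues $a_i,b_i\in\mathbb Z_q$ with the following properties.*

(a) *For uniform $y$, any $4D$ of the sums $y(T_i)$ are independent and uniform.*

(b) *Let $A(y)=\{i:y(T_i)=a_i\}$ and $B(y)=\{i:y(T_i)=b_i\}$. For all $y$ and $y'$,*

$$|A(y)|,\ |B(y')|\ge(p-p^2/4)\,m,\qquad|A(y)\cup B(y')|\le(2p-3p^2/4)\,m .$$

**Proof.** Choose the $T_i$ independently and uniformly. The probability that some $s\le4D$ of them have a union of at most $2s$ elements is at most

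$$\sum_{s=1}^{4D}\binom ms\binom L{2s}\Big(\frac{2s}L\Big)^{4s}\le\sum_{s=1}^{4D}\Big(\frac{81\,ms}{L^2}\Big)^s\le\sum_{s\ge1}\Big(\frac{324}q\Big)^s<1 .$$

Fix a choice for which this does not happen. Every nonempty family of at most $4D$ of the sets then has an element covered exactly once. The sum containing that element is uniform and independent of the other sums of the family. Induction gives (a).

Now choose the $a_i$ and $b_i$ independently and uniformly. For fixed $y,y'$, the three cardinalities in (b) are binomial, with means $pm$, $pm$ and $(2p-p^2)m$. By Hoeffding's inequality, each bound fails with probability at most $\exp(-p^4m/8)=\exp(-qL/8)$. Since $3q^{2L}\exp(-qL/8)<1$, some choice satisfies (b). ∎

Let $X$ consist of the incidence vectors of the sets $A(y)$, and $Y$ of those of the complements of the sets $B(y')$, one vector for each element of $\mathbb Z_q^L$. These multisets meet the assumptions of Section 4. The pair $(y,y')$ belongs to $\Gamma_i$ exactly when $i\in A(y)\cap B(y')$.

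We first define a graph $G_0$ on $n_0=2q^3m$ nodes.

- A *left* node is an index $i$ together with an assignment $T_i\to\mathbb Z_q$ of sum $a_i$. *Right* nodes are defined likewise with $b_i$.
- Two nodes on the same side are adjacent if their assignments disagree on a common element.
- Two nodes on opposite sides are adjacent if they have the same index.

The left nodes that agree with $y$ form a packing $S(y)$ of size $|A(y)|$. The right nodes that agree with $y'$ form a packing $S'(y')$ of size $|B(y')|$. We call all these packings *standard*. Every packing of $G_0$ lies in some $S(y)\cup S'(y')$ and uses each index at most once. Put

$$\omega_1=\frac{p-p^2/4}{2q^3},\qquad\omega_2=\frac{2p-3p^2/4}{2q^3}.$$

Then $\omega_1<\omega_2<2\omega_1$. Standard packings have at least $\omega_1n_0$ nodes, while $\alpha(G_0)\le\omega_2n_0$.

Now let $d\ge1$, and give each of $n$ new nodes a *name*, which is a $d$-tuple of nodes of $G_0$. In the graph $G$, nodes named $(v_1,\dots,v_d)$ and $(v'_1,\dots,v'_d)$ are adjacent if there is a position $j$ such that

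- $v_j$ and $v'_j$ are adjacent in $G_0$, and
- for every $l<j$, the entries $v_l$ and $v'_l$ lie on the same side.

For standard packings $S_1,\dots,S_j$, let $W(S_1,\dots,S_j)$ be the set of nodes whose names satisfy $v_l\in S_l$ for all $l\le j$. We call this a *cell of depth $j$*. The cell of depth $0$ is $N$, and every cell of depth $d$ is a packing.

**Lemma 5.2.** *If $n\ge16\,n_0(2/\omega_1)^d$, the names can be chosen so that $\alpha(G)\le2n\omega_2^d$ and every cell of depth $d$ has at least $\frac12n\omega_1^d$ nodes.*

**Proof.** Choose the names independently and uniformly.

Consider a packing of $G$ and a word $w$ of length $j<d$ in the letters "left" and "right". Take the members of the packing whose first $j$ entries have the sides prescribed by $w$. Their entries in position $j+1$ form a packing $I_w$ of $G_0$.

There are at most $2^{2^dn_0}$ families $(I_w)$ of packings. Say that a name *fits* a family if each entry lies in the set $I_w$ determined by the sides of the preceding entries. A random name fits a fixed family with probability at most $\omega_2^d$. By Chernoff's bound, more than $2n\omega_2^d$ names fit it with probability at most $\exp(-n\omega_2^d/3)$.

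There are also at most $2^{2^dn_0}$ sequences of $d$ standard packings. The cell of each is too small with probability at most $\exp(-n\omega_1^d/8)$. The total probability of failure is thus at most $2\cdot2^{2^dn_0}\exp(-2\cdot2^dn_0)<1$. ∎

**Lemma 5.3.** *Let $G$ be as in Lemma 5.2, and suppose $(2m+2)^{k+1}\le2^D$. If $ex\le b$ has a $k$-row proof of length at most $2^{0.03D}$, then $b\ge\frac12n(2\omega_1)^d$.*

**Proof.** Let the members of the proof be $\pi^\ell x\le\pi_0^\ell$. For each $W\subseteq N$, we define new right-hand sides $\beta_\ell(W)$ recursively. We take $\beta_\ell(W)$ to be the maximum of $\pi^\ell x$ over the zero–one vectors supported on $W$ that satisfy

- member $\ell$ itself, if it is an edge constraint;
- $\pi^{\ell'}x\le\beta_{\ell'}(W)$ for all premises $\ell'$ of $\ell$, otherwise.

By induction, every packing contained in $W$ satisfies $\pi^\ell x\le\beta_\ell(W)$, so all these maxima exist. Another induction gives $\beta_\ell(N)\le\pi_0^\ell$.

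Write $\beta(W)$ for the value belonging to the last member. Then $\beta(N)\le b$, and $\beta(W)\ge\frac12n\omega_1^d$ for every cell $W$ of depth $d$. It therefore suffices to prove the following.

> For every cell $W$ of depth $j<d$, there are cells $W_1,W_2$ of depth $j+1$ with $\beta(W)\ge\beta(W_1)+\beta(W_2)$.

Let $W=W(S_1,\dots,S_j)$. For $y,y'\in\mathbb Z_q^L$, put

$$W_y=W(S_1,\dots,S_j,S(y)),\qquad W'_{y'}=W(S_1,\dots,S_j,S'(y')).$$

These are disjoint subsets of $W$. Define triangles in $X\times Y$ by

$$R_\ell=\{(y,y'):\beta_\ell(W_y)+\beta_\ell(W'_{y'})>\beta_\ell(W)\}.$$

Suppose first that member $\ell$ is an edge constraint. Then $\beta_\ell$ equals $1$ on sets that meet the edge and $0$ on all others. So $(y,y')\in R_\ell$ requires one end in $W_y$ and the other in $W'_{y'}$. The adjacency of these ends cannot come from a position $l\le j$, where both entries lie in the packing $S_l$. It cannot come from a position after $j+1$, since the sides differ at $j+1$. Thus the entries in position $j+1$ have the same index $i$, and $i\in A(y)\cap B(y')$. This index depends only on the edge and on $j$. Hence $R_\ell$ is contained in a single $\Gamma_i$.

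Suppose next that member $\ell$ is inferred from premises, and that $(y,y')$ lies in none of their triangles. Take vectors attaining $\beta_\ell(W_y)$ and $\beta_\ell(W'_{y'})$. Their sum $x$ is a zero–one vector supported on $W$, and for every premise $\ell'$ it satisfies

$$\pi^{\ell'}x\le\beta_{\ell'}(W_y)+\beta_{\ell'}(W'_{y'})\le\beta_{\ell'}(W).$$

Therefore $\pi^\ell x\le\beta_\ell(W)$, which means that $(y,y')\notin R_\ell$. So $R_\ell$ is covered by the triangles of its premises.

By Theorem 4.4, some pair $(y,y')$ lies outside the last triangle. The cells $W_y$ and $W'_{y'}$ have the required property. ∎

**Proof of Theorem 2.3.** Let $D_0$ be an absolute constant beyond which the preceding results hold. Let $D$ be the least even integer that is at least $D_0+34k\log n$. Then $n_0=2q^{14}D=O(k\log n)$.

If $n<32n_0/\omega_1$, then $n/(k\log n)$ is bounded by an absolute constant. For small $c$, the assertion then follows from $b\ge\alpha(G)$.

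Otherwise, let $d\ge1$ be the largest integer with $n\ge16n_0(2/\omega_1)^d$, and take $G$ from Lemma 5.2. We have $n^k\le2^{0.03D}$ and $(2m+2)^{k+1}\le n^{k+1}\le2^D$. Lemmas 5.2 and 5.3 give

$$\frac b{\alpha(G)}\ge\frac14\Big(\frac{2\omega_1}{\omega_2}\Big)^d\ge\frac14\Big(\frac{\omega_1n}{32\,n_0}\Big)^{c_0},\qquad c_0=\frac{\log(2\omega_1/\omega_2)}{\log(2/\omega_1)}>0 .$$

Since $\omega_1$ and $\omega_2$ are absolute constants, the theorem follows. ∎

## 6. Conclusions

Remark 2.2 and Theorem 2.3 determine, up to a factor $O(\log n)$, how many rows a cut must be able to use if node packing is always to have polynomial-length proofs of optimality. With $n$ rows such proofs exist. With a sufficiently small multiple of $n/\log n$ rows they do not, and the same is true of proofs within any fixed factor of the optimum. For $k\le n^{1-\gamma}$ with $\gamma>0$ fixed, the worst-case ratio after $n^k$ steps is $(n/k)^{\Theta(1)}$. For the methods of Definition 2.4, this confirms the doubts expressed in [19] without any assumption from complexity theory.

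The result has limits. The graphs are obtained by random choice, and the exponent $c$ is very small; we do not know whether it can be brought close to $1$. The proofs considered introduce no new variables and branch only on variables. Lifted facets from cycles with more than $2k+1$ nodes are covered only insofar as they can be derived within the allowed size. We also do not know whether the factor $\log n$, which the number of rows incurs in Lemma 4.2, is necessary.
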